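# Agreement Q-Learning: Fully Decentralized Learning of the Optimal Joint Policy with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In fully decentralized cooperative reinforcement learning, each agent learns only from its own observations, its own actions, and the shared reward. Existing sample-efficient guarantees of global optimality are tabular, or need all agents to compute identical estimates from identical data. They do not cover agents that fit their own function approximators to their own observations. We first show that representing the *best possible values* of Jiang and Lu (2023) is not enough in this setting. These values can be exactly linear in known features while every decentralized algorithm needs exponentially more episodes than centralized training. We then propose *agreement Q-learning* (AQL) and prove that representing one-step backups is enough. If each agent can do so with $p$ parameters, AQL finds a globally $\varepsilon$-optimal joint policy in $\tilde O(\mathrm{poly}(p,H,A)/\varepsilon^2)$ episodes, where $H$ is the horizon and $A$ is the number of joint actions. The state space is arbitrary, and the rate in $\varepsilon$ is optimal even for centralized learners. AQL needs no communication channel, shared randomness, simulator, exploratory data, or uniqueness of the optimal policy.

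## 1 Introduction

Cooperative multi-agent reinforcement learning usually relies on a central trainer that sees the observations and actions of all agents. *Fully decentralized learning* asks whether a team can reach the optimal joint policy without one. Best possible Q-learning (BQL) (Jiang and Lu, 2023) gives an affirmative answer for Q-tables, assuming a unique optimal policy. Each agent learns the value of its own action under the best actions of its teammates.

However, the tasks that motivate decentralized learning are not tabular. Agents have different sensors and networks, and they may never see a state twice. The neural version of BQL has no finite-sample guarantee, and two obstacles stand in the way of one. First, two accurate value estimates can have different maximizers, and combining coordinates of two good joint actions can give a bad one. Second, an agent that wants to explore needs its teammates to follow a plan that they cannot see.

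We prove two results about this setting.

- **Best possible values are insufficient** (Theorem 2.4). There are two-agent games with linear best possible values that centralized training solves in $O(k^3)$ episodes. After $2^{k/2}$ episodes, every decentralized algorithm still earns only about half the optimal return on one of them.
- **One-step backups are sufficient** (Theorem 2.9, Corollary 4.1). Suppose each agent can represent the expected one-step target under each *fixed* action of its teammates. Then the global optimum can be learned with polynomially many episodes, independently of the number of states. This covers low-rank and block MDPs in which every agent has private observations and must learn its own representation.

Our algorithm, ***agreement Q-learning*** (**AQL**), rests on two ideas. The first is an ***agreement operator***, which aligns the policies of two agents by exchanging single numbers, although neither knows the other's observations or function class. The second is that agents can convey these numbers through their ordinary actions at exactly the rate required. An agent with influence $\beta$ on the values needs about $1/\beta^2$ episodes to convey a bit. It also needs only about $\beta^2/\varepsilon^2$ exchanges, because its mistakes cost in proportion to $\beta$. The influence cancels, which gives the rate $1/\varepsilon^2$ without assuming that any agent can be heard.

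## 2 Method

### 2.1 Preliminaries

Consider an episodic MDP with $N\ge2$ agents, horizon $H$, and a measurable state space $\mathcal S$. Agent $i$ has actions $\mathcal A_i=\mathbb Z/A_i\mathbb Z$ with $A_i\ge 2$. Let $\mathcal A=\prod_i\mathcal A_i$ and $A=|\mathcal A|$, so that $N\le\log_2A$.

An episode starts at $s_1\sim\rho$. At step $h$, the joint action $a$ produces a shared reward $r_h\in[0,1/H]$ and a next state with law $P_h(\cdot|s_h,a)$. Agent $i$ sees only $O_i(s_h)$, its own action, and $r_h$. Sensor noise is treated as part of the state.

A *policy* $\pi$ maps $(h,s)$ to a joint action. We write $J(\pi)$ for its expected return, $J^*$ for the optimal return, and $d_h^\pi$ for the law of $s_h$. A policy is *decentralized* if its $i$-th coordinate depends on $s$ only through $O_i(s)$.

An algorithm is *fully decentralized* if each agent uses only its own history, function class, and private randomness. Agents share the episode counter and know their indices, the sizes $A_i$, and the parameters of the algorithm.

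A *Q-function* is a measurable $f(h,s,a)\in[0,(H-h+1)/H]$. Put $V_f(h,s)=\max_af(h,s,a)$ and $V_f(H+1,\cdot)=0$. The *backup* of $f$ is
$$Tf(h,s,a)=\mathbb E[\,r_h+V_f(h+1,s_{h+1})\mid s_h=s,\ a_h=a\,].$$
The operator $T$ preserves Q-functions, is nonexpansive in the sup norm, and satisfies $T^Hf=Q^*$.

Agent $i$ has a private, nonempty class $\mathcal F_i$ of Q-functions that depend on $s$ only through $O_i(s)$. We assume $\log|\mathcal F_i|\le D$ with $D\ge1$. Infinite classes are treated in Section 4.

**Assumption 1 ($\eta$-closure).** For all $i,j$ and $f\in\mathcal F_i$, some $g\in\mathcal F_j$ satisfies $\|g-Tf\|_\infty\le\eta$.

When the classes coincide, this is approximate Bellman completeness.

Next we measure the difficulty of exploration. For $\zeta\in(0,1)$, say that $\pi$ is *$\zeta$-covered* by a list $\Pi$ if, for all $h$ and all measurable $\psi:\mathcal S\to[0,1]$,
$$\mathbb E_{d_h^\pi}\psi\le\sum_{\pi'\in\Pi}\mathbb E_{d_h^{\pi'}}\psi+\zeta. \tag{1}$$
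Let $M(\zeta)$ be the least $M$ such that every sequence of $M$ policies contains one that is $\zeta$-covered by its predecessors.

The MDP has *rank* at most $d$ if, for each $h<H$, the measures $P_h(\cdot|s,a)$ span a space of dimension at most $d$. It has *coverability* at most $C$ if, for each $h$, all $d_h^\pi$ lie below one measure of mass at most $C$ (Xie et al., 2023). The following is a standard potential argument.

**Lemma 2.1.** *Rank $d$ implies $M(\zeta)=O(Hd\log(2d/\zeta))$. Coverability $C$ implies $M(\zeta)\le HC/\zeta+1$.*

*Proof.* Take a sequence in which no policy is covered by its predecessors, and assign each policy to a step at which (1) fails. Let $x_1,\dots,x_m$ be the step-$h$ laws of the policies assigned to $h$. It suffices to bound $m$.

Under coverability, each $x_k$ adds more than $\zeta$ to the mass of the pointwise maximum of the densities. Hence $m\le C/\zeta$.

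Under rank $d$, the $x_k$ span a space of dimension $d'\le d$. John's theorem gives a Euclidean norm on this space with $\|x\|_1\le|x|\le\sqrt{d'}\|x\|_1$. Each $\psi$ is then represented by a vector $\theta$ with $|\theta|\le1$ and $\langle\theta,x_l\rangle\ge0$. Put $\Lambda_k=\zeta^2I+\sum_{l<k}x_lx_l^\top$. If $x_k^\top\Lambda_k^{-1}x_k\le1$, then for every $\psi$
$$\langle\theta,x_k\rangle\le(\theta^\top\Lambda_k\theta)^{1/2}\le\zeta+\sum_{l<k}\langle\theta,x_l\rangle,$$
which contradicts the failure of (1). So the determinant at least doubles at each $k$. Bounding it by the trace gives $2^m\le(1+m/\zeta^2)^d$, and thus $m=O(d\log(2d/\zeta))$. ∎

Below, $\lesssim$ hides absolute constants and $\tilde O$ hides polylogarithmic factors in the parameters.

### 2.2 Limitation of Best Possible Values

BQL learns $Q_i(h,s,a_i)=\max_{a_{-i}}Q^*(h,s,a_i,a_{-i})$. One might hope to replace Assumption 1 by the requirement that agent $i$ can represent $Q_i$. We rule this out already for $H=1$. In that case the best possible operator maps every input to $Q_i$, so a class containing $Q_i$ is also closed under the operator.

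Fix $k\ge4$, and let $s$ be uniform on $4^k$ states. An instance consists of two $k$-subsets $U_1,U_2\subset\{1,\dots,2k\}$ and two tables $x_1,x_2:\mathcal S\to\{0,1\}^{2k}$. Agent $i$ observes $(s,x_i(s))$, so both agents see the state. Let $t_i$ be the number of ones of $x_i(s)$ in $U_i$.

An action is either a guess $c\in\{0,\dots,k\}$ or a signed guess $(c,\sigma)$ with $\sigma=\pm1$. Put $v(b)=1-b^2/k^2$. The reward is Bernoulli with mean $\frac12+\frac12(-1)^{t_1+t_2}\Psi$, where $\Psi\in[-1,1]$ is given by the table.

| | $a_2=c_2$ | $a_2=(c_2,\sigma_2)$ |
|---|---|---|
| $a_1=c_1$ | $(-1)^{c_1+c_2}v(c_1-t_1)v(c_2-t_2)$ | $\sigma_2\mathbf 1[c_1\ne c_2]\,v(c_1-t_1)v(c_2-t_1)$ |
| $a_1=(c_1,\sigma_1)$ | $\sigma_1\mathbf 1[c_1\ne c_2]\,v(c_1-t_2)v(c_2-t_2)$ | $\sigma_1\sigma_2v(1)$ |

**Lemma 2.2.** *The best possible values are $Q_i(s,c)=1-(c-t_i)^2/(2k^2)$ and $Q_i(s,(c,\sigma))=1-1/(2k^2)$. They are linear in $O(k^2)$ known features of $(x_i(s),a_i)$. The unique optimal joint action is $(t_1,t_2)$, and $J^*=1$.*

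*Proof.* By symmetry take $i=1$. In the first row, $|\Psi|\le v(c_1-t_1)$. The quantity $(-1)^{t_1+t_2}\Psi$ attains this bound at $a_2=t_2$ if $c_1=t_1$, and at $a_2=(t_1,(-1)^{t_1+t_2})$ otherwise.

In the second row, $|\Psi|\le v(1)$, since two distinct guesses cannot both equal $t_2$. A signed guess attains this bound.

The formulas follow, and they imply uniqueness. Both are polynomials of degree at most two in $x_i(s)$ and $c$, which gives the features. ∎

**Lemma 2.3.** *Draw the sets and tables independently and uniformly. After at most $2^{k/2}$ episodes, any fully decentralized algorithm, even with shared randomness, outputs a policy of expected return at most $\frac12+o(1)$ as $k\to\infty$.*

*Proof.* Count one execution of the output as a last episode, so that there are $m\le2^{k/2}+1$ episodes. Fix the algorithm's randomness and the sequence of states. The states are distinct except with probability $m^24^{-k}$, and then the observed vectors are independent and uniform. In episode $\tau$, the history of agent $i$ determines a map $g_{i,\tau}$ from its current vector to its action.

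For a $k$-set $U$, let $W_U$ be the span of the characters $(-1)^{\sum_{l\in V}x_l}$ with $V\subseteq U$ and $|V|\ge k-4$. In $L^2$ of the uniform measure, define
$$\omega_U(g)=\sum_a\big\|\mathrm{Proj}_{W_U}\mathbf 1[g=a]\big\|_2 .$$
A character belongs to $W_U$ for at most $(2k)^4$ sets $U$. For fixed $g$ and uniform $U$, Cauchy–Schwarz and Parseval therefore give
$$\mathbb E\,\omega_U(g)^2\le\lambda:=3(k+1)(2k)^4\Big/\tbinom{2k}{k}.$$

Every entry of the table has degree at most four in $t_2$. So for fixed $x_1,a_1,a_2$, the function $x_2\mapsto(-1)^{t_1+t_2}\Psi$ lies in $W_{U_2}$ and has norm at most one. Given the sets, the entire past, and agent 1's current vector, the mean reward is thus within $\omega_{U_2}(g_{2,\tau})/2$ of $\frac12$. The same holds with the agents exchanged.

Call episode $\tau$ *exposed* if $\omega_{U_i}(g_{i,\tau})>\gamma:=\lambda^{1/3}$ for some $i$. Define a modified process in which the reward of an exposed episode is a fair coin. It agrees with the true process until the first exposed episode.

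In the modified process, every reward has mean within $\gamma/2$ of $\frac12$ given $U_i$ and the view of agent $i$. Hence the joint law of $U_i$ and that view is within total variation $m\gamma/2$ of its law under fair-coin rewards. Under fair-coin rewards, the view is independent of $U_i$. By Markov's inequality, some episode is exposed with probability at most $2(m\lambda/\gamma^2+m\gamma/2)=3m\gamma$.

The true expected reward in the last episode is therefore at most $\frac12+4m\gamma+m^24^{-k}$. Since $\gamma\le\mathrm{poly}(k)2^{-2k/3}$, the claim follows. ∎

A centralized trainer can play uniform joint actions and evaluate, by importance weighting, the at most $16^k$ decentralized policies indexed by $(U_1,U_2)$. Each single-episode estimate has range and variance $O(k^2)$. Bernstein's inequality and a union bound, together with Lemmas 2.2 and 2.3, give:

**Theorem 2.4.** *For all large $k$, there is a family of two-agent games with $O(k)$ actions per agent, a unique optimal policy, $J^*=1$, and best possible values linear in $O(k^2)$ known features, with the following properties.*

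1. *Centralized training finds an $\varepsilon$-optimal decentralized policy with probability $1-\delta$ in $O(k^2(k+\log(1/\delta))/\varepsilon^2)$ episodes.*
2. *Every fully decentralized algorithm that uses at most $2^{k/2}$ episodes outputs a policy of expected return below $0.51$ on some game of the family.*

### 2.3 Experience Collection and Optimistic Targets

We now build AQL. Its parameters are a power of two $n$ and a confidence parameter $L$, both fixed in Section 2.6. Put $\alpha=n^{-1/2}$. From here on, Assumption 1 holds with $\eta\le1/(4Hn)$.

AQL proceeds in rounds. During a round, the team holds a fixed *pool* $\Pi$ of decentralized policies, and each agent stores its own coordinates of them.

A *sweep* consists of one episode for each $(\pi,h,a,a',\iota)\in\Pi\times[H]\times\mathcal A\times\mathcal A\times\{0,1\}$, in a fixed order. In that episode the team follows $\pi$, except that it plays $a$ at step $h$ and, if $\iota=1$ and $h>1$, plays $a'$ at step $h-1$. The episode yields
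$$z=(h,s_h,a),\qquad y_f=r_h+V_f(h+1,s_{h+1})\in[0,1].$$
Agent $i$ reads $a$ from the schedule, so it can compute $g(z)$ and $y_f$ for all $f,g\in\mathcal F_i$. A *block* is the smallest number of whole sweeps containing at least $L$ episodes.

Let $\nu$ be the law of $z$ in a uniformly chosen episode of a sweep, and let $\|\cdot\|$ be the $L^2(\nu)$ norm. Under $\nu$, the step $h$ is uniform, and $a$ is uniform and independent of $(h,s)$. Let $\nu_h$ be the law of $s$ given $h$, and let $\mu_h$ be the average of $d_h^\pi$ over the pool. Then
$$\nu_1=\rho,\qquad\nu_h\ge\tfrac12\mu_h,\qquad\nu_{h+1}\ge\frac1{2A}\sum_a\int P_h(\cdot|s,a)\,d\mu_h(s). \tag{2}$$
Write $|g|_1(h,s)=\sum_a|g(h,s,a)|$. By Cauchy–Schwarz,
$$\sum_h\mathbb E_{\nu_h}|g|_1\le HA\|g\|,\qquad\sum_h\mathbb E_{\nu_h}|g|_1|g'|_1\le HA^2\|g\|\|g'\|. \tag{3}$$

We use one concentration bound repeatedly. Let $\hat{\mathbb E}$ be the empirical mean over $m$ blocks. Let $y\in[0,1]$ satisfy $\mathbb E[y|z]=g^\circ(z)$ in every episode. For a fixed $g$ with values in $[0,1]$, with probability at least $1-2e^{-L}$,
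$$\Big|\hat{\mathbb E}(g-y)^2-\hat{\mathbb E}(g^\circ-y)^2-\|g-g^\circ\|^2\Big|\le\tfrac12\|g-g^\circ\|^2+\frac6m. \tag{4}$$
Indeed, the differences of squared errors are independent and lie in $[-1,1]$. Their average mean is $\|g-g^\circ\|^2$, and their average variance is at most $4\|g-g^\circ\|^2$. Bernstein's inequality bounds the deviation by $\sqrt{8\|g-g^\circ\|^2/m}+4/(3m)$, which implies (4).

Each round begins by collecting $n$ blocks of *base data*. From these data, agent $i$ forms
$$G_i(f)=\Big\{g\in\mathcal F_i:\hat{\mathbb E}(g-y_f)^2\le\min_{g'\in\mathcal F_i}\hat{\mathbb E}(g'-y_f)^2+14/n\Big\}.$$
Following Jin et al. (2021), it selects an *optimistic function* $f_i$ that maximizes $\hat{\mathbb E}V_f(1,s_1)$ over the $f\in\mathcal F_i$ with $f\in G_i(f)$. If there is no such $f$, it selects arbitrarily.

Write $g^j(h,s,a)=g(h,s,a+e_j)$, where adding $e_j$ cyclically advances the action of agent $j$. This shift preserves $\|\cdot\|$. Let $\mathcal E$ be the event that, on the base data and for all $i,j$ and $f,g\in\mathcal F_i$:

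- inequality (4) holds for $g$ with $y=y_f$;
- inequality (4) holds for $g$ with $y=g^j(z)$;
- $|\hat{\mathbb E}V_f(1,s_1)-\mathbb EV_f(1,s_1)|\le\alpha$.

By (4) and Hoeffding's inequality, $\Pr(\mathcal E)\ge1-6N^2e^{2D-L}$.

**Lemma 2.5.** *On $\mathcal E$, for all $i$ and $f,g\in\mathcal F_i$,*
$$\|g-Tf\|\le\alpha\ \Longrightarrow\ g\in G_i(f)\ \Longrightarrow\ \|g-Tf\|\le8\alpha .$$
*Moreover, $\|f_i-Tf_i\|\le8\alpha$ and $\mathbb EV_{Tf_i}(1,s_1)\ge J^*-11HA\alpha$.*

*Proof.* Measure empirical losses relative to the loss of $Tf$. By (4) and closure, the minimum over $\mathcal F_i$ lies in $[-6/n,7.5/n]$. A function within $\alpha$ of $Tf$ has relative loss at most $7.5/n$, so it belongs to $G_i(f)$. A member of $G_i(f)$ has relative loss at most $21.5/n$, so its squared distance to $Tf$ is at most $55/n$.

Applying closure $H$ times gives $f^\circ\in\mathcal F_i$ with $\|f^\circ-Q^*\|_\infty\le H\eta$. Then $\|f^\circ-Tf^\circ\|_\infty\le2H\eta\le\alpha$, so $f^\circ$ is feasible in the definition of $f_i$. Hence $f_i\in G_i(f_i)$ and $\mathbb EV_{f_i}(1,s_1)\ge J^*-3\alpha$. By (3), replacing $f_i$ by $Tf_i$ costs at most $8HA\alpha$. ∎

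The teammates of agent $i$ may be unable to represent $f_i$. They can all represent $Tf_i$ up to $\eta$, but they do not know which member of their class does so. The next two subsections let them act on $Tf_i$ without identifying that member.

### 2.4 Signaling through Actions

Let $1\le R\le n$ be an integer. To *send a bit at scale $R$*, agent $j$ adds the bit to its scheduled action at the recorded step $h$ of every episode in $R$ blocks. The other agents follow the schedule, and $z$ still records the scheduled action. Thus $\mathbb E[y_f|z]$ equals $Tf$ when the bit is 0 and $(Tf)^j$ when it is 1.

To listen to $j$, agent $i$ chooses $f\in\mathcal F_i$ and $g\in G_i(f)$ that maximize $\hat{\mathbb E}(g-g^j)^2$ on the base data. It decodes 0 if $g$ predicts $y_f$ with smaller squared error than $g^j$ on the $R$ blocks, and decodes 1 otherwise. We say that $i$ *hears $j$ at scale $R$* if the maximum is at least $800/R$. Agent $i$ can check this condition itself.

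For the analysis, define the *influence* of agent $j$ by
$$\beta_j=\max_{f\in\bigcup_i\mathcal F_i}\|T^2f-(T^2f)^j\|\le1 .$$
We apply $T$ twice because every agent can represent both the target $Tf$ and its backup. An effect on $T^2f$ is therefore visible to the whole team.

**Lemma 2.6.** *Fix base data in $\mathcal E$.*

1. *If $i$ hears $j$ at scale $R$, it decodes a bit sent at that scale incorrectly with probability at most $4e^{-L}$.*
2. *If $\beta_j\ge42/\sqrt R$, every agent hears $j$ at scale $R$.*

*Proof.* For the first claim, (4) gives $800/R\le\frac32\|g-g^j\|^2+6/R$, so $\|g-g^j\|\ge23/\sqrt R$. By Lemma 2.5, the correct predictor is within $8/\sqrt R$ of the conditional mean of $y_f$. The incorrect one is therefore at distance at least $15/\sqrt R$. Apply (4) to both predictors on the $R$ fresh blocks. Their relative losses are at most $102/R$ and at least $106/R$, respectively.

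For the second claim, let $f$ attain $\beta_j$. Choose $f'\in\mathcal F_i$ within $\eta$ of $Tf$, and $g\in\mathcal F_i$ within $\eta$ of $Tf'$. Then $g\in G_i(f')$ and $\|g-T^2f\|_\infty\le2\eta$. Hence $\|g-g^j\|\ge\beta_j-4\eta\ge41/\sqrt R$, and (4) gives $\hat{\mathbb E}(g-g^j)^2\ge(41^2/2-6)/R\ge800/R$. ∎

### 2.5 Agreement Operator

Fix an order on $\mathcal A$. For a Q-function $g$, define the cumulative softmax
$$X_g(h,s,a)=\frac{\sum_{a'\le a}e^{g(h,s,a')/\alpha}}{\sum_{a'}e^{g(h,s,a')/\alpha}} .$$
Differentiating along a segment shows $|X_g-X_{g'}|\le\|g-g'\|_\infty/\alpha$.

Agent $i$ keeps a probability distribution $w_i$ on $\mathcal F_i$, and its *forecast* is $q_i=\sum_gw_i(g)X_g$. Suppose that agents $\ell$ and $j$ exchange their forecasts at a point $z$, rounded down to multiples of $1/n$. Let $\theta$ be $j$'s rounded forecast minus $\ell$'s. The ***agreement operator*** is
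$$w_\ell(g)\ \propto\ w_\ell(g)\,e^{\theta X_g(z)},\qquad w_j(g)\ \propto\ w_j(g)\,e^{-\theta X_g(z)}. \tag{5}$$
Neither agent knows whose forecast is better. A function that both can represent receives opposite exponents, however, so it gains from the normalization whenever the forecasts differ substantially.

**Lemma 2.7.** *Let $g_\ell$ and $g_j$ have positive weights and satisfy $\|g_\ell-g_j\|_\infty\le2\eta$. Then (5) increases $\log w_\ell(g_\ell)+\log w_j(g_j)$ by at least $\frac12(q_j(z)-q_\ell(z))^2-2/n$.*

*Proof.* Put $\Delta=q_j(z)-q_\ell(z)$, so $|\theta-\Delta|\le\alpha$. Also $|X_{g_\ell}-X_{g_j}|\le2\eta/\alpha\le\alpha$. By Hoeffding's lemma, the two log-normalizers are at most $\theta q_\ell(z)+\theta^2/8$ and $-\theta q_j(z)+\theta^2/8$. The increase is therefore at least
$$\theta\Delta-\frac{\theta^2}4-\alpha|\theta|\ \ge\ \theta\Delta-\frac{\theta^2}2-\alpha^2\ =\ \frac{\Delta^2}2-\frac{(\theta-\Delta)^2}2-\alpha^2\ \ge\ \frac{\Delta^2}2-\frac2n.\qquad∎$$

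The operator is used in *sessions*. A session has a leader $\ell$ and a power of two $R\le n$, and it produces one decentralized policy.

> **Algorithm 1: Session $(\ell,R)$.** The leader sends all its messages at scale $R$, and every agent decodes them.
>
> 1. Let $w_\ell$ be uniform on $G_\ell(f_\ell)$. For $j\ne\ell$, let $w_j$ be uniform on $\mathcal F_j$.
> 2. For $j\neq\ell$, the leader sets $R_j$ to the least power of two in $[R,n]$ at which it hears $j$. It sets $R_j=\infty$ if there is none.
> 3. For $t=1,\dots,n/R$, write $q_i^t$ for the current forecasts and do the following.
>    - The team runs a sweep, and the leader picks one of its episodes $z_t$ uniformly.
>    - Independently, the leader picks partner $j\neq\ell$ with probability $R/(NR_j)$, and no partner with the remaining probability.
>    - The leader sends the index of the episode, its choice of partner, $R_j$, and the rounded $q_\ell^t(z_t)$.
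>    - The partner, if any, sends the rounded $q_j^t(z_t)$ at scale $R_j$. The two agents apply (5).
> 4. The leader draws $t\in[n/R]$ and $u\in\{1/n,2/n,\dots,1\}$ independently and uniformly, and sends them.
> 5. Agent $i$ defines $b^i(h,s)$ as the first $a$ with $q_i^t(h,s,a)\ge u$. Its part of the output policy is the $i$-th coordinate of $b^i$.

Messages are padded to a common length of $B$ bits. Every session is cut off or padded so that it lasts exactly $11Bn$ blocks. An agent that decodes an invalid message or runs out of time outputs an arbitrary local policy. A failed session therefore cannot desynchronize later ones.

Let $\ell$ be an agent of largest influence, and put $Q=Tf_\ell$ and $Q'=TQ$. Write $\langle\psi\rangle=\sum_h\mathbb E_{\mu_h}\psi(h,\cdot)$, and define
$$\mathrm{Loss}(\pi)=\Big\langle\big(V_Q(h,s)-Q'(h,s,\pi(h,s))\big)_+\Big\rangle .$$

**Lemma 2.8.** *Fix base data in $\mathcal E$. For some power of two $R\le n$, with probability at least $1/2$, session $(\ell,R)$ outputs a policy $\pi$ with*
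$$\mathrm{Loss}(\pi)\lesssim HA^2N^{3/2}\sqrt{D/n}.$$

*Proof.* **Decomposition.** Any joint action $b$ can be turned into $a$ by cyclically advancing each coordinate in which they differ. Hence, at every $(h,s)$,
$$V_Q-Q'(a)\le\big(V_Q-Q(b)\big)+|Q-Q'|_1+\sum_j|Q'-(Q')^j|_1\,\mathbf 1[a_j\ne b_j]. \tag{6}$$
All three terms are nonnegative. Since $Q-Q'=Tf_\ell-TQ$, we have $|Q-Q'|(h,s,a)\le\mathbb E[\,|f_\ell-Q|_1(h+1,s_{h+1})\mid s,a\,]$, and the difference vanishes at $h=H$. By (2), (3), and Lemma 2.5,
$$\langle|Q-Q'|_1\rangle\le2A\cdot HA\cdot8\alpha=16HA^2\alpha .$$

Suppose first that $\beta_\ell<42\alpha$. Take $b$ greedy for $Q$. The first term of (6) vanishes, and the third contributes at most $2HA\sum_j\beta_j\le84NHA\alpha$. Every policy then satisfies the claim.

**Reduction to noiseless messages.** Otherwise let $I=\{j:\beta_j\ge42\alpha\}$. For $j\in I$, let $R_j^*$ be the least power of two that is at least $42^2/\beta_j^2$. Then $R_j^*\le n$ and $R_j^*\le2\cdot42^2/\beta_j^2$. Take $R=R_\ell^*$, the smallest of these numbers. By Lemma 2.6, every agent hears the leader at scale $R$, and
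$$R_j\le R_j^*\le2\cdot42^2/\beta_j^2\qquad\text{for }j\in I\setminus\{\ell\}. \tag{7}$$

Couple the session with an *ideal session* that has noiseless messages and no cutoff. At most $3Bn$ bits are sent. By Lemma 2.6, a first decoding error occurs with probability at most $12BnNe^{-L}$. Our choice of $L$ will make this at most $1/8$.

The sweeps and the leader's messages take at most $3Bn$ blocks. In the ideal session, the expected number of blocks used by replies is
$$B\cdot\frac nR\sum_{j:R_j<\infty}\frac R{NR_j}\,R_j\le Bn .$$
The cutoff is therefore exceeded with probability at most $1/8$, and the two sessions have the same output with probability at least $3/4$. By Markov's inequality, it now suffices to prove the bound for the *expected* loss of the ideal session.

**Agreement.** For each $i$, choose $g_i\in\mathcal F_i$ with $\|g_i-Q\|_\infty\le\eta$. Lemma 2.5 gives $g_\ell\in G_\ell(f_\ell)$. The potential $\sum_i\log w_i(g_i)$ thus starts at $-ND$ or higher, and it never exceeds 0.

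Let $\kappa_j^2$ be the average over $t$ of $\mathbb E\|q_j^t-q_\ell^t\|^2$, so $\kappa_j\le1$ and $\kappa_\ell=0$. The point $z_t$ has law $\nu$, independently of the current weights and the partner. Summing Lemma 2.7 over $t$ and taking expectations gives
$$\sum_{j\ne\ell}\frac nR\cdot\frac R{NR_j}\,\kappa_j^2\le2ND+4 .$$
By (7), $\sum_{j\in I}\beta_j^2\kappa_j^2\lesssim N^2D/n$. For $j\notin I$, we have $\beta_j^2\kappa_j^2\le42^2/n$ directly. Cauchy–Schwarz yields
$$\sum_j\beta_j\kappa_j\lesssim N^{3/2}\sqrt{D/n}. \tag{8}$$

**Miscoordination.** Use (6) with $a=\pi(h,s)$ and $b=b^\ell(h,s)$. If $a_j\ne b_j$, then $b^j\ne b^\ell$, so $u$ separates $q_j^t(h,s,c)$ from $q_\ell^t(h,s,c)$ for some $c\in\mathcal A$. Over the draw of $u$, this has probability at most $|q_j^t-q_\ell^t|_1+A/n$. Since $\|Q'-(Q')^j\|\le\beta_j$, inequalities (2) and (3) bound the expected contribution of the third term by
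$$2HA^2\sum_j\beta_j(\kappa_j+1/n).$$
By (8), this is of the required order.

**Greediness.** Over the draw of $u$, each atom of the law of $b^\ell(h,s)$ is within $1/n$ of the corresponding atom of the $w_\ell$-mixture of softmax distributions. Under the softmax of $g$, the expectation of $V_g-g(b)$ is at most $\alpha\log A$. Also,
$$V_Q-Q(b)\le V_g-g(b)+2|g-Q|_1 .$$
Every $g$ in the support of $w_\ell$ satisfies $\|g-Q\|\le8\alpha$. The first term of (6) therefore contributes at most $H\alpha\log A+32HA\alpha+HA/n$ in expectation. Adding the three contributions proves the lemma. ∎

### 2.6 Agreement Q-Learning

The agents do not know which leader and scale satisfy Lemma 2.8, so they try all of them. Let $K=\lceil\log_2(4M/\delta)\rceil$.

> **Algorithm 2: AQL.**
>
> 1. Initialize the pool with one constant policy.
> 2. In each of $M$ rounds, do the following.
>    - Collect the base data. Each agent computes its optimistic function and its decoders.
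>    - Run session $(\ell,R)$ a total of $K$ times for every $\ell\in[N]$ and $R\in\{1,2,4,\dots,n\}$.
>    - At the end of the round, add all outputs to the pool.
> 3. Run each policy of the pool for $nL$ episodes. Output the first policy with the largest average return.

All agents see the same rewards, so they select the same index in the last step.

The pool never has more than $\bar M=1+MNK(1+\log_2n)$ policies, so $B=O(\log(n\bar MHA))$ bits per message suffice. For a large absolute constant $c$, let $n$ be the least power of two satisfying the inequality below, and set $L$ accordingly:
$$n\ge c\,\bar M^2H^2A^4N^3D/\varepsilon^2,\qquad L=\lceil2D+c\log(n\bar MHA/\delta)\rceil .$$
Since $\bar M$ is logarithmic in $n$, we have $n=\tilde O(M^2H^2A^4D/\varepsilon^2)$. Combining the preceding lemmas gives the main result.

**Theorem 2.9.** *Let $\varepsilon,\delta\in(0,1/2)$ and $M\ge M(\varepsilon/(4H))$, and let Assumption 1 hold with $\eta\le1/(4Hn)$. Then AQL is fully decentralized and uses*
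$$\tilde O\!\left(\frac{M^3H^2A^4D\,(D+MHA^2)}{\varepsilon^2}\right)$$
*episodes. With probability at least $1-\delta$, it outputs a deterministic decentralized policy $\hat\pi$ with $J(\hat\pi)\ge J^*-\varepsilon$.*

*Proof.* Every computation of agent $i$ uses only its class, its history, and the fixed schedule. A block has at most $L+2\bar MHA^2$ episodes. The total number of episodes is thus $O(\bar MBn(L+\bar MHA^2))$, which is the stated bound.

Given the base data, the $K$ copies of a session are independent. A union bound shows that, with probability at least
$$1-6MN^2e^{2D-L}-M2^{-K}-2\bar Me^{-2L}\ge1-\delta,$$
the following three statements hold:

- $\mathcal E$ occurs in every round;
- every round $m$ produces a policy $\pi^m$ that satisfies the bound of Lemma 2.8;
- every final estimate of a return is accurate to within $\alpha$.

Put $\zeta=\varepsilon/(4H)$. By the choice of $M$, some $\pi=\pi^m$ is $\zeta$-covered by $\pi^1,\dots,\pi^{m-1}$, and hence by the pool of round $m$. Take $Q$ and $Q'=TQ$ from that round. Telescoping and then applying (1) to the positive part gives
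$$\mathbb EV_Q(1,s_1)-J(\pi)=\sum_h\mathbb E_{d_h^\pi}\big[V_Q(h,s)-Q'(h,s,\pi(h,s))\big]\le\bar M\,\mathrm{Loss}(\pi)+H\zeta .$$
By Lemmas 2.5 and 2.8,
$$J^*-J(\hat\pi)\le2\alpha+11HA\alpha+O\big(\bar MHA^2N^{3/2}\sqrt{D/n}\big)+\varepsilon/4\le\varepsilon.\qquad∎$$

## 3 Related Work

Distributed Q-learning (Lauer and Riedmiller, 2000) and I2Q (Jiang and Lu, 2022) reach the optimum in deterministic environments. For tabular stochastic environments, BQL and Yongacoglu et al. (2022) give asymptotic guarantees, and Brafman and Tennenholtz (2003) give polynomial ones. Xu et al. (2026) obtain tabular regret bounds and list function approximation as an open direction. When observations, rewards, and function classes are all common, every agent can simulate the same centralized learner (Kao et al., 2022). That argument fails with private observations or classes, which is the case treated here.

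Decentralized algorithms with independent function approximation (Wang et al., 2023; Cui et al., 2023) learn coarse correlated equilibria, which may be far from the team optimum. The cooperative algorithms of Dubey and Pentland (2021) use a communication channel. To our knowledge, Theorem 2.9 is the first guarantee of global optimality for fully decentralized learning with private observations and general function classes that is polynomial and independent of the number of states.

The closest lower bound is that of Bordt and von Luxburg (2022). They show that private information can force regret polynomial in the number of policies in a two-player contextual bandit with an unrestricted space of recommendations. Theorem 2.4 holds with small action sets and exactly linear best possible values. Its proof adapts the statistical-query argument for parities (Blum et al., 1994).

Several ingredients of AQL come from earlier work. The optimistic selection is that of GOLF (Jin et al., 2021), and collecting data with two consecutive uniform actions follows Uehara et al. (2022). Signaling through actions is familiar from multi-player bandits (Boursier and Perchet, 2019), where the model itself supplies collisions as a medium. Reaching agreement by exchanging forecasts goes back to Aumann (1976) and Aaronson (2005), with learning-based versions by Collina et al. (2025). Daumé et al. (2012) use multiplicative weights in two-party learning protocols. Our contributions are the paired update on private classes, the decoder learned from backups, and the scheduling that cancels influence in (8).

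## 4 Instantiations

### 4.1 Parametric Function Classes

The most useful form of the theorem places a condition on each agent separately. It is the closure condition of Wang et al. (2020) from single-agent learning. No further assumption on the dynamics is needed.

**Corollary 4.1.** *Suppose each agent $i$ has a class $\mathcal G_i$ of Q-functions of its own observation such that:*

1. *$Tf\in\mathcal G_i$ for every Q-function $f$;*
2. *for an integer $p$, a constant $\Gamma\ge e$, and every $\eta\in(0,1)$, the class has a sup-norm $\eta$-net of size at most $(\Gamma/\eta)^p$.*

*Then AQL finds an $\varepsilon$-optimal policy with probability $1-\delta$ in $\tilde O(p^5H^7A^6/\varepsilon^2)$ episodes.*

*Proof.* Fix $h<H$. The functions $(s,a)\mapsto\mathbb E[r_h|s,a]+\int V\,dP_h(\cdot|s,a)$, for $V:\mathcal S\to[0,1/H]$, form a convex set. By the two conditions, its covering numbers are $O(\eta^{-p})$. It therefore contains no simplex of dimension $p+1$. So the linear map $V\mapsto P_hV$ has rank at most $p$, and the MDP has rank at most $p$.

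Lemma 2.1 allows $M=\tilde O(Hp)$. Let $\mathcal F_i$ be an $\eta$-net of $\mathcal G_i$ with $\eta=1/(4Hn)$. Assumption 1 then holds with $D=p\log(4Hn\Gamma)$. This is logarithmic in $n$, so the inequality defining $n$ is still met with $D=\tilde O(p)$. Theorem 2.9 gives the bound. ∎

The second condition holds for any model that is uniformly Lipschitz in $p$ bounded parameters. This includes standard neural networks with bounded inputs and weights.

### 4.2 Low-Rank and Block MDPs

In a low-rank MDP with linear rewards and the usual normalization (Agarwal et al., 2020), every backup has the form $\langle\phi(h,s,a),\theta_h\rangle$, with $|\phi|\le1$ and $|\theta_h|\le2\sqrt d$ in $\mathbb R^d$. Suppose agent $i$ knows only a finite set $\Phi_i$ of candidate feature maps of its own observation, bounded by one in norm, and that one of them has this property. Different agents may use different bases.

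The clipped linear functions over $\Phi_i$ satisfy Corollary 4.1 with $p=Hd+\lceil\max_i\log|\Phi_i|\rceil$ and $\Gamma=5\sqrt d$. In particular, the result covers block MDPs in which each agent receives its own rich observation of a common latent state and must learn its own decoder.

### 4.3 Coverability and Optimality of the Rate

For finite classes with exact closure and coverability $C$, Lemma 2.1 allows $M=O(H^2C/\varepsilon)$. Theorem 2.9 then gives $\tilde O(\mathrm{poly}(C,D,H,A)/\varepsilon^6)$ episodes without any bound on the rank.

Finding an $\varepsilon$-optimal arm among $A$ Bernoulli arms with small constant failure probability requires $\Omega(A/\varepsilon^2)$ pulls (Mannor and Tsitsiklis, 2004). This is the case of one state and $H=1$. The exponent of $\varepsilon$ in Corollary 4.1 is therefore optimal, even for centralized learners. The hard family has $O(A)$ instances, so $D=O(\log A)$ there, and a polynomial factor in $A$ is also unavoidable in Theorem 2.9.

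## 5 Conclusion

With function approximation, the feasibility of fully decentralized learning depends on what each agent can represent. Best possible values leave an exponential gap to centralized training. One-step backups allow the team to reach the global optimum in arbitrary state spaces, at the centralized rate in $\varepsilon$ for parametric classes.

The guarantee is statistical: AQL enumerates its function classes, and we have not optimized the exponents of $p$, $H$, and $A$. It also relies on a schedule agreed in advance and on signaling through actions. Whether it suffices for each class to be closed only under its own backups remains open.
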